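\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\1}{\mathbf 1}
\newcommand{\wbar}{\bar w}
\newcommand{\Del}{\Delta_0}
\newcommand{\Lb}{\bar\ell}
\newcommand{\rb}{\bar r}

\title{Who Reviews the Reviewers?\\[0.25em]
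\large Accountability When the Truth Is Never Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Later reviewers can hold an analyst to account only if they have a reason to work themselves. This paper asks how accurate a review can be when every member must be motivated and the truth is never observed. The state is binary and symmetric. Each of an unlimited number of reviewers acts once, learns nothing unless she buys a bounded signal with hidden effort, and may report anything. Wages are capped. We determine the smallest cap that supports a given accuracy in some equilibrium, over all contracts and disclosure rules, up to a factor depending only on an upper bound for signal strength. The answer is governed by how much confidence the organization conceals from its reviewers. If nothing is concealed, a binary signal of accuracy $\frac12+\eta$ can be bought only with a cap of order $\eta^{-2}$, against $\eta^{-1}$ under a direct audit. When findings are published truthfully and signals have a positive density, we obtain the exact asymptotic constant. As the cap grows, the least error is asymptotic to the effort cost divided by the product of the cap and the signal's Kullback--Leibler divergence. To first order, the whole crowd is then as accurate as one statistician who pays for every signal herself and earns a single bonus for being right.
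\end{abstract}

\section{Introduction}\label{sec:intro}

Many organizations never learn whether their decisions were right. A rejected project is not built, a settled claim is not tried, and a scientific finding is tested only by further findings. In these settings the only evidence about one person's work is the work of other people, which is also costly and hard to observe.

\citet{Ye2026a} shows that later review can stand in for the truth. An analyst whose effort costs $\kappa$ and raises her accuracy by $\Del$ is paid for agreeing with the last member of a long memory-1 chain. If her report is contestable, a wage cap $\wbar$ suffices when $\wbar\Del(2\rb-1)>\kappa$, where $\rb$ is the confidence conveyed by the strongest private signal. The reviewers in that chain receive free signals and want to match the state. Endogenous review effort, strategic reporting, and the design of the review structure are left open.

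This paper takes up the three questions together. Nobody cares about the state, nobody has free information, and anybody can lie. The principal chooses what each reviewer sees and may condition each wage on the entire record. How large must the wage cap be for the verdict to be wrong with probability at most $\varepsilon$?

A public review of fixed length unravels, since nobody can check the last reviewer. An open-ended review need not have a last reviewer, and it can sustain effort when stakes are large enough \citep{Strulovici2020}. It still has a \emph{most confident} reviewer. Under a cap, work stops once beliefs are extreme, so somebody must carry the record to the edge of what it will ever show. Her belief is already close to that edge, and the limit on what the record can show also limits what later work can reveal about her report. Her incentive constraint determines what the whole organization can do.

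The first main result, Theorem~\ref{thm:main}, measures this effect for a binary state and symmetric signals whose log-likelihood ratios are bounded by $\Lb$. Suppose the record is never more confident than a working reviewer by more than $\omega$, in log-odds. Then the smallest cap that supports error $\varepsilon$ is of order
\begin{equation}\label{eq:W0}
 W_0(\varepsilon,\omega):=\frac{\kappa}{\Del}\,
 \max\left\{1,\ \frac{1}{\varepsilon\,(e^{\omega+\Lb}-1)}\right\}.
\end{equation}
The lower bound has an absolute constant and covers every contract, disclosure rule, and equilibrium. The upper bound holds with a factor $17e^{2\Lb}$. In an open organization, where every reviewer sees the whole record, nobody works unless $\kappa\le3\wbar\Del(2\rb-1)$, and this condition is sharp up to an absolute constant. The expression that \citet{Ye2026a} finds for one contract in one chain therefore bounds every open organization that must pay its reviewers.

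The second main result, Theorem~\ref{thm:truthful}, concerns open organizations in which reviewers report their signals truthfully. For signals with a positive density, it identifies the cap needed to keep review going at a given level of confidence, with a relative error that vanishes as the signals become weak or the confidence becomes large. It implies that the least attainable error satisfies
\begin{equation}\label{eq:intro-wald}
 \varepsilon\sim\frac{\kappa}{\wbar I}\qquad(\wbar\to\infty),
\end{equation}
where $I$ is the Kullback--Leibler divergence of one signal. This is also the asymptotic error of Wald's optimal sequential test for one person who pays $\kappa$ per signal and earns $\wbar$ for a correct decision. The organization may offer $\wbar$ to each of infinitely many people, but their stakes do not add up. Under blind review they do, and the fixed cap $\kappa/\Del$ gives zero error.

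Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:example} gives an example. Section~\ref{sec:model} sets out the model, and Section~\ref{sec:records} collects three tools. Sections~\ref{sec:main} and~\ref{sec:truthful} state the main results, Section~\ref{sec:numerical} illustrates them, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their scope and conclude. Omitted proofs are in the appendices.

\section{Related literature}\label{sec:lit}

The starting point is \citet{Ye2026a}, who measures the incentive value of a record by how well it separates correct reports from mistaken ones. Lemma~\ref{lem:local} below adapts that decomposition to a reviewer who can misreport. A later version of that paper studies one analyst, one manager, and costly records \citep{Ye2026b}.

The closest model is that of \citet{Strulovici2020}, in which investigators with bounded, state-independent payoffs search for evidence in sequence and report publicly. He shows that learning can fail completely when evidence is in limited supply. He also shows that it is feasible with reproducible evidence, using payments that reward vindicated reports. Our open organization is essentially his model with an unlimited supply of independent signals, and our constructions also pay for vindication. The contribution here is to determine how large the payments must be, as a function of the signal, the target accuracy, and the disclosure rule.

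Scoring reports against other reports is the subject of peer prediction \citep{MRZ2005} and of contracts for multiple experts \citep{Azrieli2021}. \citet{SKC2023} build a public market that pays agents against a much later agent and gives the last few a flat fee. Their agents are endowed with signals. \citet{ILZ2026} study monitoring hierarchies anchored by a signal of the principal's own. The idea that secrecy can strengthen incentives appears in that paper, in \citet{Rahman2012}, and in the sequential committees of \citet{GS2009}. The idea that confident public beliefs discourage information acquisition appears in \citet{BV2000} and \citet{Ali2018}.

The tools come from two further literatures. We represent payments by convex functions, following \citet{Savage1971}. The contract in Lemma~\ref{lem:challenge} has its kink at the prior, like the optimal bounded scoring rules of \citet{LHSW2022} for a verifiable state. The constant $\nu I$ in Theorem~\ref{thm:truthful} is familiar from optimal sequential testing \citep{Lorden1977,Siegmund1985}, and the identity that produces it is a case of a formula of \citet{Goldie1991}. What is new is its role as the limit on what a truthful open organization can motivate.

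\section{A simple example: the reviewer who can close the case}\label{sec:example}

The state is equally likely to be $+1$ or $-1$. Effort yields a binary signal of accuracy $\alpha=\frac12+\eta$. With a verifiable state, a bonus $\wbar$ for being correct gives an analyst a return of $\wbar\eta$ to effort.

Now let the state be unverifiable. Reviewers report their signals in public until one side leads by $N\ge2$, and that side is the verdict. Consider a reviewer who finds $+1$ ahead by $N-1$, and let $p$ be her belief in that state. If she upholds the leading side, the review ends and her pay cannot depend on the state. If she challenges it, she can be paid $\wbar$ when the verdict turns out to be $-1$. Set the fee for upholding so that she is indifferent without a signal. Her return to effort is then
\[
 2\eta\,p(1-p)\,\sigma\,\wbar,
\]
where $\sigma$ is the difference between the two states in the probability that a challenge succeeds.

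After a challenge, the verdict $+1$ is two net reports away. It is therefore only $(\alpha/(1-\alpha))^2$ times as likely in state $+1$ as in state $-1$, and
\[
 \sigma\le1-\Bigl(\frac{1-\alpha}{\alpha}\Bigr)^2\le8\eta.
\]
The return to effort is at most $4\wbar\eta^2$, whatever $N$ is. A long review has an accurate verdict, yet that verdict says little about this reviewer. Theorem~\ref{thm:main} shows that no open organization improves on the order $\eta^2$.

\section{Model and contractible records}\label{sec:model}

\subsection{State, effort, and signals}

The state $\theta\in\{-1,+1\}$ is uniform and is never observed. We write $\PP_\pm$ and $\EE_\pm$ for probabilities and expectations given $\theta=\pm1$. Risk-neutral reviewers $t=0,1,2,\ldots$ each act once. Reviewer $t$ privately chooses whether to work at cost $\kappa>0$. If she works, she sees a signal, which we identify with its log-likelihood ratio $\ell_t$. If she shirks, she sees nothing. Given $\theta=\pm1$, signals are independent with law $F_\pm$, so $dF_+=e^{\ell}\,dF_-$.

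\begin{assumption}[Symmetric bounded signals]\label{ass:signals}
The law $F_-$ is the reflection of $F_+$, and $\Lb:=\operatorname{ess\,sup}|\ell|$ lies in $(0,\infty)$.
\end{assumption}

This assumption is maintained except in Proposition~\ref{prop:unbounded}. Let $\alpha$ be the probability that the sign of the signal matches the state, with ties broken by a fair coin. Put
\[
 \Del:=\alpha-\tfrac12=\tfrac12\TV(F_+,F_-),\qquad
 I:=\EE_+[\ell],\qquad
 \rb:=\frac{e^{\Lb}}{1+e^{\Lb}}.
\]

\subsection{Organizations and equilibrium}

The \emph{archive} $h_t$ contains all reports made before date $t$ and all random draws that the principal has made so far. These draws are independent of the state and the signals. An \emph{organization} consists of three measurable rules, to which the principal commits:
\begin{enumerate}[label=(\roman*)]
\item a \emph{file} $y_t(h_t)$, which is all that reviewer $t$ sees before choosing effort;
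\item a wage $w_t(h_\infty)\in[0,\wbar]$ for each reviewer;
\item a verdict $a_\infty(h_\infty)\in\{-1,+1\}$.
\end{enumerate}
After choosing effort, reviewer $t$ sends any report $m_t\in\mathbb R$. She may randomize both choices, and her payoff is her wage less her effort cost. An \emph{equilibrium} is an organization together with strategies that are optimal for each reviewer at almost every file. Its \emph{error} is $\PP(a_\infty\ne\theta)$. A file is \emph{active} if its reviewer works with positive probability. The principal can stop the review by telling all later reviewers that they will be paid nothing.

\subsection{Concealment}

Let $z_t$ be the equilibrium log-odds of state $+1$ given $h_t$, for $t\le\infty$, and let $\zeta_t$ be the log-odds given $y_t$. Write
\[
 p(z):=\frac{e^z}{1+e^z},\qquad
 G(z):=\frac1{p(z)(1-p(z))}=2+2\cosh z.
\]
Then $\max\{4,1+e^{|z|}\}\le G(z)\le4e^{|z|}$, and $\log G$ is $1$-Lipschitz.

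\begin{definition}[Concealment and openness]
An equilibrium has \emph{concealment at most $\omega$} if $|z_t|\le|\zeta_t|+\omega$ almost surely whenever $y_t$ is active. It is \emph{open} if $y_t=h_t$ for all $t$.
\end{definition}

An open equilibrium has no concealment. If reviewers see the archive with a lag of $k$ reports, concealment is at most $k\Lb$. The same bound applies to successive panels of $k+1$ reviewers, when the archive is published after each panel.

Let $W(\varepsilon,\omega)$ be the infimum of the caps $\wbar$ for which some equilibrium has error at most $\varepsilon$ and concealment at most $\omega$. Define $W^{\mathrm{open}}(\varepsilon)$ in the same way over open equilibria.

\section{Information content of later review}\label{sec:records}

Fix a reviewer and a file with log-odds $\zeta$. Let $v_\pm(m)$ be her expected wage from report $m$ in state $\pm1$, holding the other strategies fixed. Let $Q_\pm$ be the law of her report in state $\pm1$ when she works.

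\begin{lemma}[Local incentive constraint]\label{lem:local}
At almost every active file,
\begin{equation}\label{eq:local}
 \kappa\,G(\zeta)\le\int(v_+-v_-)\,d(Q_+-Q_-).
\end{equation}
The positive and negative parts of $Q_+-Q_-$ each have mass at most $2\Del$. In particular, $\kappa G(\zeta)\le4\wbar\Del$.
\end{lemma}

Work therefore always requires $\wbar\ge\kappa/\Del$, the cap needed under a direct audit. Blind review attains this bound with zero error. Give everyone an empty file, ask for the sign of the signal, and pay $\wbar$ for agreeing with the limiting majority. That majority equals the state almost surely, and no single report affects it.

In general $v_+(m)-v_-(m)$ is limited by what the archive reveals beyond the file and the report. The next lemma bounds this information in terms of the archive's final confidence.

\begin{lemma}[Separation of the states]\label{lem:sep}
Suppose $z_\infty$ is bounded. Condition on the value of some function of the archive, and let $x$ be the log-odds given that value. Let $P_\pm$ be the conditional laws of $h_\infty$ in the two states. The following hold for almost every such value.
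\begin{enumerate}[label=(\roman*)]
\item If $|z_\infty|\le B$ almost surely, then $\TV(P_+,P_-)\le1-e^{-(B-|x|)}$.
\item If $|z_\infty|\ge u>|x|$ almost surely and $a_\infty=\operatorname{sign}z_\infty$, then
\[
 P_-(a_\infty=-1)-P_+(a_\infty=-1)\ge
 \sigma_u(x):=\frac{(1-e^{-(u-x)})(1-e^{-(u+x)})}{1-e^{-2u}}.
\]
The function $\sigma_u$ decreases in $|x|$, and $\sigma_u(x)\ge(1-e^{-u})(1-e^{-(u-|x|)})$.
\end{enumerate}
\end{lemma}

The last tool is the contract from the example. We state it with $+1$ as the leading side; the other case is its mirror image.

\begin{lemma}[Uphold or challenge]\label{lem:challenge}
Offer a reviewer with log-odds $\zeta$ two reports. A \emph{challenge} pays $\beta$ if the verdict is $-1$, which then has probability $g_\pm$ in state $\pm1$. Suppose $\sigma:=g_--g_+>0$. \emph{Upholding} pays the fee $\beta[p(\zeta)g_++(1-p(\zeta))g_-]\le\beta$. Then a shirker is indifferent between the reports, and a worker optimally challenges when $\ell<0$ and upholds when $\ell>0$. Working raises the expected wage by exactly $\kappa$ if
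\begin{equation}\label{eq:beta}
 \beta=\frac{\kappa\,G(\zeta)}{2\Del\,\sigma}.
\end{equation}
\end{lemma}

\section{The wage cap and the accuracy of review}\label{sec:main}

\begin{theorem}[The price of accuracy]\label{thm:main}
Under Assumption~\ref{ass:signals}, let $\omega\in[0,\infty)$ and $s:=\omega+\Lb$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Whether anyone works.} If some reviewer works with positive probability in an equilibrium with concealment at most $\omega$, then
\begin{equation}\label{eq:threshold}
 \kappa\le\tfrac32\,\wbar\Del\,(1-e^{-s}).
\end{equation}
Conversely, if $\kappa\le\frac1{600}\wbar\Del(1-e^{-s})$, some equilibrium with concealment at most $\omega$ has error at most $1/4$.
\item \textbf{The required cap.} For every $\varepsilon\in(0,1/2)$, with $W_0$ as in \eqref{eq:W0},
\[
 \tfrac16\,W_0(\varepsilon,\omega)\le W(\varepsilon,\omega)\le17e^{2\Lb}\,W_0(\varepsilon,\omega).
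\]
\item \textbf{Open review.} As $\varepsilon\to0$,
\[
 \frac{\kappa}{6\Del(e^{\Lb}-1)}\le\varepsilon\,W^{\mathrm{open}}(\varepsilon)
 \le\frac{(1+o(1))\,\kappa}{2\Del(e^{\Lb}-1)}.
\]
\end{enumerate}
\end{theorem}

Relative to a direct audit, the absence of the truth scales the sustainable effort cost by a factor of order $\min\{1,\omega+\Lb\}$. With weak signals, an organization must therefore conceal an amount of confidence bounded away from zero to retain a fixed share of the audit's power. A publication lag must be at least of order $1/\Lb$. For open review, the inequality $1-e^{-\Lb}\le2(2\rb-1)$ turns \eqref{eq:threshold} into $\kappa\le3\wbar\Del(2\rb-1)$. For the binary signal of Section~\ref{sec:example} this reads $\kappa\le6\wbar\eta^2$. When the condition fails, even the first analyst shirks.

The lower bounds come from the highest confidence $B$ that the archive can reach. Some reviewer moves the archive almost to $B$, so her own confidence is within about $s$ of $B$. Lemma~\ref{lem:sep}(i) then limits how much her wage can depend on the state.

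The upper bounds come from two constructions. In each, review stops almost surely with $|z_\infty|\ge u$, so the error is at most $1/(1+e^u)$.

\begin{proposition}[Review with understated files]\label{prop:concealed}
Let $\omega>0$ and $u\ge\Lb+1$. Some equilibrium with concealment at most $\omega$ stops almost surely with $|z_\infty|\ge u$ and pays wages of at most
\[
 \frac{6\kappa\,e^{(u-\omega)^+}}{\Del(1-e^{-\omega})}.
\]
\end{proposition}

\begin{proposition}[Open review closed by strong evidence]\label{prop:open}
Let $u\ge1$ and $0<j<\min\{\Lb,u\}$. Some open equilibrium stops almost surely with $|z_\infty|\ge u$ and pays wages of at most
\[
 \frac{\kappa\,G(u-j)}{2\Del(1-e^{-u})(1-e^{-j})}\le\frac{4\kappa\,e^u}{\Del(e^j-1)}.
\]
\end{proposition}

The second construction explains why the strongest signal matters even when it is very rare. Reviewers work with small probability, and the guesses of shirkers dilute ordinary reports. Only a strong signal can close the case, and shirkers never claim to have one. The final jump keeps every working reviewer at a distance of at least $j$ from the confidence of the verdict.

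\section{Truthful open review}\label{sec:truthful}

Many institutions ask reviewers to publish exactly what they found. Call an open equilibrium \emph{truthful} if, at almost every active history, the reviewer works with probability one and reports her signal. The rule for who works and when review stops remains arbitrary, as do wages. Let $W^{\mathrm{true}}(\varepsilon)$ be the infimum of the caps for which a truthful open equilibrium has error at most $\varepsilon$.

\begin{assumption}[Positive density]\label{ass:density}
The law $F_+$ has a density that is positive on $(-\Lb,\Lb)$.
\end{assumption}

The signals in the memory-1 model of \citet{Ye2026a} satisfy both of our assumptions.

\subsection{The repair probability}

Let $S_n$ be the sum of $n$ independent signals, and put
\[
 \tau(x):=\inf\{n\ge0:S_n>x\},\qquad M:=\sup_{n\ge0}S_n,\qquad R(x):=\PP_-(M\le x).
\]
Suppose the leading side is wrong and needs more than $x$ additional units of evidence to close the case. Then $R(x)$ is the probability that it never gets them. It plays the role of the repair probability in \citet{Ye2026a}. It vanishes for $x<0$. For $x\ge0$, a change of measure gives $1-R(x)=\EE_+[e^{-S_{\tau(x)}}]$.

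We use one result from renewal theory. For a nonlattice random walk with bounded steps and positive mean, the overshoot $S_{\tau(x)}-x$ converges in distribution as $x\to\infty$ \citep[Chapter~VIII]{Siegmund1985}. Our overshoot lies in $[0,\Lb]$. Hence, under Assumption~\ref{ass:density},
\begin{equation}\label{eq:nu}
 R(x)\le1-e^{-x-\Lb}\quad(x\ge0),\qquad
 \nu:=\lim_{x\to\infty}e^x(1-R(x))\in[e^{-\Lb},1].
\end{equation}

Suppose no work takes place above log-odds $z$. A reviewer at $z$ who reports $\ell$ can be given a wage whose expectation differs across states by at most $\wbar R(-\ell)$. The convex function of her posterior $r$ that has these slopes, per unit of the cap, is
\[
 \Phi_z(r):=\EE_-\bigl[(p(z-M)-r)^+\bigr].
\]
It vanishes for $r\ge p(z)$, and its left derivative at $p(z+\ell)$ is $-R(-\ell)$. The return to effort under $\Phi_z$ is
\[
 \Gamma(z):=\int\Phi_z(p(z+\ell))\,\bigl[p(z)F_++(1-p(z))F_-\bigr](d\ell).
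\]

\begin{lemma}[The return to effort at the boundary]\label{lem:identity}
Under Assumptions~\ref{ass:signals} and~\ref{ass:density}, for every $z$,
\[
 \nu I\,(1-p(z))\,p(z-\Lb)\le\Gamma(z)\le\frac{\nu I}{G(z)}.
\]
\end{lemma}

\subsection{The confidence that a cap can sustain}

\begin{theorem}[The truthful frontier]\label{thm:truthful}
Suppose Assumptions~\ref{ass:signals} and~\ref{ass:density} hold.
\begin{enumerate}[label=(\roman*)]
\item In every truthful open equilibrium, the public belief $p$ at almost every active history satisfies
\[
 p(1-p)\ge\frac{\kappa}{\wbar\,\nu I}.
\]
In particular, nobody works if $\kappa>\wbar\nu I/4$.
\item Conversely, suppose $u\ge4\Lb$ and
\[
 p(u)(1-p(u))\ge\Bigl(1+\frac{12\Lb}{u}\Bigr)\frac{\kappa}{\wbar\,\nu I}.
\]
Then there is a truthful open equilibrium in which reviewers work until $|z_t|$ first exceeds $u$.
\end{enumerate}
\end{theorem}

The gap between the two parts depends on the signal law only through $\Lb/u$. When confidence is converted into error, the overshoot constant $\nu$ cancels.

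\begin{corollary}[The crowd and the single statistician]\label{cor:wald}
Suppose Assumptions~\ref{ass:signals} and~\ref{ass:density} hold.
\begin{enumerate}[label=(\roman*)]
\item For a fixed signal law, $W^{\mathrm{true}}(\varepsilon)\sim\kappa/(I\varepsilon)$ as $\varepsilon\to0$. Equivalently, the infimum of the errors of truthful open equilibria satisfies \eqref{eq:intro-wald}.
\item Consider one decision maker who samples optimally, pays $\kappa$ per signal, and earns $\wbar$ if her decision matches the state. The ratio of her error to the infimum in (i) tends to one as $\wbar\to\infty$.
\item For fixed $\varepsilon\in(0,1/2)$, along any sequence of signal laws with $\Lb\to0$,
\[
 W^{\mathrm{true}}(\varepsilon)\sim\frac{\kappa}{I\,\varepsilon(1-\varepsilon)}.
\]
\end{enumerate}
\end{corollary}

Part (ii) has a direct interpretation. At her stopping boundary, the statistician values another signal for the chance that it starts a reversal of a mistaken conclusion. That reversal is worth $\wbar$ to her. The most confident reviewer can be rewarded only on the same reversal, and by at most the same amount. The two therefore stop at asymptotically the same belief.

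Truthfulness is a real restriction. Since $I=\frac12\int\ell\,d(F_+-F_-)\le2\Del\Lb<2\Del(e^{\Lb}-1)$, Theorem~\ref{thm:main}(iii) and Corollary~\ref{cor:wald}(i) give $W^{\mathrm{open}}(\varepsilon)<W^{\mathrm{true}}(\varepsilon)$ for all small $\varepsilon$. The revelation principle does not apply, because an open organization cannot learn a finding without showing it to later reviewers.

\section{Numerical example}\label{sec:numerical}

Take the signal law from the numerical example of \citet{Ye2026a}. Here $\Lb=1.2$, and the density of $F_+$ is proportional to $\min\{1,e^\ell\}$ on $(-\Lb,\Lb)$. Direct integration gives $\Del\approx0.1320$ and $I\approx0.2015$. Table~\ref{tab:caps} reports the resulting caps. For an error of one in a thousand, every open organization needs a cap above $540\kappa$. Blind review needs less than $8\kappa$.

\begin{table}[ht]
\centering
\caption{Wage cap needed for error $\varepsilon$ (coefficients rounded)}\label{tab:caps}
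\begin{tabular}{@{}lll@{}}
\toprule
Organization & Cap & Range\\
\midrule
Blind review & $7.58\,\kappa$ & every $\varepsilon<1/2$\\
Open review, lower bound & $0.544\,\kappa/\varepsilon$ & every $\varepsilon<1/2$\\
Open review, upper bound & $1.63\,\kappa/\varepsilon$ & as $\varepsilon\to0$\\
Truthful open review & $4.96\,\kappa/\varepsilon$ & as $\varepsilon\to0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

\subsection{Unbounded signals}

When signals are free and agents want to match the state, unbounded signals lead to complete learning \citep{SS2000}. In truthful open review they have the opposite effect.

\begin{proposition}[Unbounded signals prevent truthful review]\label{prop:unbounded}
Suppose $\ell$ is finite almost surely and its support is unbounded above and below. Then, for every finite cap, nobody works in any truthful open equilibrium.
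\end{proposition}

\begin{proof}
Lemma~\ref{lem:local} does not use bounded signals, so the log-odds at active histories lie in a bounded interval. Fix such a history and let $V(r):=\sup_m[rv_+(m)+(1-r)v_-(m)]$. A sufficiently extreme report of either sign ends all work, so $v_+=v_-$ for that report. Truthful reporting is optimal. Hence the convex function $V$ has horizontal supporting lines at posteriors arbitrarily close to $0$ and to $1$. It is therefore constant, and working gains nothing.
\end{proof}

\subsection{Scope}

Openness and the missing truth have distinct costs. Lemma~\ref{lem:local} remains valid when wages can depend on $\theta$, so an open organization would need a cap of order at least $1/\varepsilon$ even with an audit. The missing truth is responsible for the factor $1-e^{-s}$ in \eqref{eq:threshold} and for the constant $\nu I$.

The results have five limits. First, they concern the largest wage and do not minimize the expected wage bill or the length of review. Proposition~\ref{prop:open} may use very many reviewers. Second, the lower bounds hold for all equilibria in the stated classes, whereas the constructions select a favorable equilibrium and rely on indifference. Third, shirking must yield no information, since an unlimited supply of free signals could replace the truth. Fourth, concealment compares levels of confidence, and the files in Proposition~\ref{prop:concealed} sometimes lean to the opposite side from the archive. Finally, the state is binary and symmetric, and the exact constant is obtained only for truthful review. For unrestricted open review, the factor of three in Theorem~\ref{thm:main}(iii) remains.

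\section{Conclusion}\label{sec:conclusion}

When reviewers must themselves be paid from the record, the accuracy of a review is limited by its most confident working member. In the binary symmetric model, her constraint determines the order of the required wage cap at every level of concealment. If all findings are published truthfully and signals are bounded with a positive density, it also determines the asymptotic constant, and an unlimited crowd does as well as one statistician with the same stake. At a fixed cap, the error can be driven to zero only by concealing more and more of the record's confidence from the people who add to it.

\appendix

\section{Proofs for Section~\ref{sec:records}}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\pi=p(\zeta)$. Working yields the expected wage $\pi\int v_+\,dQ_++(1-\pi)\int v_-\,dQ_-$. The reviewer could instead shirk and draw her report from $\bar Q:=\pi Q_++(1-\pi)Q_-$, which yields $\int[\pi v_++(1-\pi)v_-]\,d\bar Q$. The difference is
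\[
 \pi(1-\pi)\int(v_+-v_-)\,d(Q_+-Q_-),
\]
and it must be at least $\kappa$. A worker's report is a garbling of her signal, so $\TV(Q_+,Q_-)\le2\Del$. The last claim follows from $|v_+-v_-|\le\wbar$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
By Bayes' rule, $dP_+/dP_-=e^{z_\infty-x}$.

For (i), every event $E$ satisfies $P_-(E)\ge e^{x-B}P_+(E)$, so $P_+(E)-P_-(E)\le1-e^{x-B}$. Exchanging the states gives the bound $1-e^{-x-B}$.

For (ii), put $g_\pm:=P_\pm(a_\infty=-1)$, $\sigma:=g_--g_+$, $A:=e^{-u-x}$, and $C:=e^{-u+x}$. The likelihood ratio gives $g_+\le Ag_-$ and $1-g_-\le C(1-g_+)$. Thus $\sigma\ge(1-A)g_-$ and $\sigma\ge(1-C)(1-g_+)$. Therefore
\[
 1+\sigma=g_-+(1-g_+)\le\frac{\sigma}{1-A}+\frac{\sigma}{1-C},
\]
which rearranges to $\sigma\ge(1-A)(1-C)/(1-AC)=\sigma_u(x)$. Monotonicity follows from $\sigma_u(x)=(\cosh u-\cosh x)/\sinh u$. The last bound follows by dropping the denominator in the definition of $\sigma_u$.
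\end{proof}

Given the file and the state, a reviewer's report is independent of the earlier archive. Hence the law of $h_\infty$ when she chooses report $m$ agrees with its equilibrium conditional law given $(y_t,m_t=m,\theta)$, for almost every report sent in equilibrium. We may therefore apply Lemma~\ref{lem:sep} to the pair $(y_t,m_t)$ to bound $v_+(m)-v_-(m)$ and $g_--g_+$.

\begin{proof}[Proof of Lemma~\ref{lem:challenge}]
Let $\pi=p(\zeta)$. At posterior $r$, a challenge is worth $\beta\sigma(\pi-r)$ more than the fee. This gives the optimal reports. The return to effort is $\beta\sigma\,\EE(\pi-r)^+$, and
\[
 \EE(\pi-r)^+=\pi(1-\pi)\bigl[F_-(\ell<0)-F_+(\ell<0)\bigr]=\frac{2\Del}{G(\zeta)}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

In every construction the verdict is the sign of $z_\infty$. A report outside the prescribed list is treated, in wages and in later play, as a fixed report on the list. Such reports therefore offer no additional deviation.

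\begin{proof}[Proof of Proposition~\ref{prop:concealed}]
Every reviewer works and reveals the sign of her signal until $|z_t|\ge u$. Then $z_t$ is a random walk with steps $\pm d$, where $d:=\log(\alpha/(1-\alpha))\le\Lb$, and it stops almost surely.

While review continues, the file consists of $|z_t|$ and a sign $\xi$. If $z_t=0$, then $\xi$ is a fair coin. Otherwise $\xi$ equals the sign of $z_t$ with a probability that depends on $|z_t|$. By symmetry, the date and $|z_t|$ carry no information about the state. As that probability rises from $1/2$ to $1$, the reviewer's log-odds move continuously from $0$ to $\xi|z_t|$. Choose it so that
\[
 \zeta_t=\xi\,(|z_t|-\omega)^+.
\]
Concealment is then at most $\omega$.

Offer the contract of Lemma~\ref{lem:challenge}, with $\xi$ as the leading side and $\beta$ given by \eqref{eq:beta}. The file together with a challenge carries log-odds $x=\zeta_t-\xi d$, and
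\[
 |x|\le\max\{(u-\omega)^+,\Lb\}\le u-\min\{\omega,1\}.
\]
Lemma~\ref{lem:sep}(ii) gives
\[
 \sigma\ge(1-e^{-1})(1-e^{-\min\{\omega,1\}})\ge(1-e^{-1})^2(1-e^{-\omega}).
\]
The prescribed behavior is optimal by Lemma~\ref{lem:challenge}. The wage bound follows from $G(\zeta_t)\le4e^{(u-\omega)^+}$ and $2/(1-e^{-1})^2<6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
\emph{Strategies.} Pick $j'$ with $j<j'<\min\{\Lb,u\}$, and set
\[
 U:=u-j,\qquad c_0:=F_+(\ell>j')-F_-(\ell>j')>0,\qquad
 \gamma:=\min\Bigl\{\frac1{2U},\frac{c_0}{32}\Bigr\}.
\]
We describe play at public log-odds $z\in[0,U)$. Play at $z\in(-U,0)$ is the mirror image. Let $D:=U-z$. The reviewer works with probability $q:=\gamma D\le1/2$. A shirker upholds or challenges with equal probability. A worker challenges if the sign of her signal is negative and otherwise upholds, with one exception. If $z$ lies in the \emph{band} $[u-j',U)$ and $\ell>j'$, she sends a third report, \emph{close}, and review stops.

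A close has log-likelihood ratio at least $j'$, so it leads to log-odds of at least $u$. Call the other two reports \emph{ordinary}. In either state, each has probability between $(1-q)/2$ and $(1+q)/2$. It therefore changes $z$ by an amount $X$ with
\begin{equation}\label{eq:X}
 |X|\le\log\frac{1+q}{1-q}\le4q\le D/2.
\end{equation}
Thus $z_t$ stays in $(-U,U)$ until a close, and $|z_\infty|\le U+\Lb$.

\emph{Review closes almost surely.} Start from any $z\in(-U,U)$. The process $z_t$ converges by the martingale convergence theorem. A challenge has probabilities $\frac12\pm q\Del$ in the two states. It therefore has probability at least $1/4$ and moves $z$ by at least $4q\Del$. If review never closes, challenges occur infinitely often almost surely. Convergence then forces $q\to0$, so $z_t\to U$ or $z_t\to-U$.

To exclude $z_t\to U$, fix a date at which $z_t$ is in the band. From that date let $N_t:=1/(U-z_t)$. Freeze $N_t$ if an ordinary report takes $z_t$ out of the band, and set it to zero if a close occurs first. In the band,
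\[
 \EE_-[X;\text{ordinary}]\le\EE_-[e^X-1;\text{ordinary}]
 =\PP_+(\text{ordinary})-\PP_-(\text{ordinary})=-qc_0.
\]
For $|X|\le D/2$ we have $1/(D-X)\le1/D+X/D^2+2X^2/D^3$. Together with \eqref{eq:X}, this gives
\[
 \EE_-[N_{t+1}\mid h_t]\le\frac{1-\gamma c_0+32\gamma^2}{D}\le N_t.
\]
So $N_t$ is a nonnegative supermartingale in state $-1$, and its paths are almost surely bounded. Taking a union over starting dates gives $\PP_-(z_t\to U)=0$. The laws of the archive in the two states are equivalent because $z_\infty$ is bounded, so $\PP_+(z_t\to U)=0$ as well. The mirror argument excludes $z_t\to-U$.

\emph{Wages.} Use Lemma~\ref{lem:challenge} with $\beta$ from \eqref{eq:beta}, and pay the same fee for closing as for upholding. The reviewer is indifferent between working and shirking, and every prescribed report is optimal. Before and after a challenge, the log-odds lie in $(-U,U)$. Hence $G(z)\le G(u-j)$, and Lemma~\ref{lem:sep}(ii) gives $\sigma\ge(1-e^{-u})(1-e^{-j})$. This is the first wage bound. The second follows from $G(u-j)\le4e^{u-j}$ and $u\ge1$.
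\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds.} Take an equilibrium with concealment at most $\omega$ in which someone works with positive probability. This is necessary for an error below $1/2$. Let
\[
 B:=\sup_t\operatorname{ess\,sup}|z_t|.
\]
Given $h_t$, the next report is a garbling of one signal, and it is uninformative if the file is inactive. Hence $|z_{t+1}-z_t|\le\Lb$, and $z_t$ moves only at active files. Lemma~\ref{lem:local} bounds $|\zeta_t|$ uniformly at these files, and there $|z_t|\le|\zeta_t|+\omega$. So $B<\infty$, and $|z_\infty|\le B$. By \eqref{eq:local}, $Q_+\ne Q_-$ at active files, so $B>0$.

Fix $\delta\in(0,B)$. Since $z_0=0$, there is a date $t$ at which $|z_t|\le B-\delta<|z_{t+1}|$ with positive probability. On this event the file is active and $|\zeta_t|>B-s-\delta$. Fix such a file outside the exceptional null sets. Exchanging the states if necessary, suppose that its log-odds $\zeta$ are nonnegative.

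In state $\pm1$ the report has law $qQ_\pm+(1-q)Q_0$, where $q>0$ is the probability of work and $Q_0$ is the shirker's law. Let $x(m)$ be the log-odds given the file and report $m$. On the positive part of $Q_+-Q_-$ we have $x(m)\ge\zeta$. On the negative part we have $x(m)\ge\zeta-\Lb$. Lemma~\ref{lem:sep}(i) gives $|v_+(m)-v_-(m)|\le\wbar(1-e^{x(m)-B})$. By Lemma~\ref{lem:local},
\[
 \kappa G(\zeta)\le2\Del\wbar\bigl[(1-e^{-s-\delta})+(1-e^{-s-\delta-\Lb})\bigr]
 \le6\Del\wbar\,(1-e^{-s-\delta}),
\]
where the last step uses $\Lb\le s$ and $1-e^{-2a}\le2(1-e^{-a})$.

Using $G(\zeta)\ge4$ and letting $\delta\to0$ gives \eqref{eq:threshold}. Using $G(\zeta)\ge e^{-s-\delta}G(B)$ instead gives $\kappa G(B)\le6\Del\wbar(e^s-1)$. The error is at least $1/(1+e^B)\ge1/G(B)$. An error of at most $\varepsilon$ therefore requires
\[
 \wbar\ge\frac{\kappa}{6\Del\,\varepsilon\,(e^s-1)}.
\]
Together with $\wbar\ge\kappa/\Del$, this proves the lower bounds in (ii) and (iii).

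\emph{Upper bound in (ii).} Take $u:=\max\{\log\frac{1-\varepsilon}{\varepsilon},\Lb+1\}$, so that $e^u\le e^{\Lb+1}/(2\varepsilon)$. Note that
\[
 e^s-1=e^{\Lb}(e^\omega-1)+(e^{\Lb}-1)\le2e^{\Lb}\bigl(e^{\max\{\omega,\Lb\}}-1\bigr).
\]
If $\omega\ge u$, Proposition~\ref{prop:concealed} gives $W\le10\kappa/\Del$. If $\Lb\le\omega<u$, it gives $W\le6\kappa e^u/[\Del(e^\omega-1)]$. If $\omega<\Lb$, Proposition~\ref{prop:open} with $j\uparrow\Lb$ gives $W\le4\kappa e^u/[\Del(e^{\Lb}-1)]$. In the last two cases,
\[
 W\le6e\cdot e^{2\Lb}\,\frac{\kappa}{\Del\,\varepsilon\,(e^s-1)},
\]
and $6e<17$.

\emph{Converse in (i).} If $\Lb\le1$, part (ii) gives $W(1/4,\omega)\le68e^2\kappa/[\Del(1-e^{-s})]$, and $68e^2<600$. If $\Lb>1$, Proposition~\ref{prop:open} with $u=2$ and $j=1/2$ gives an error below $1/4$ with wages below $50\kappa/\Del$.

\emph{Upper bound in (iii).} Use the first bound in Proposition~\ref{prop:open} with $u=\log\frac{1-\varepsilon}{\varepsilon}$. For fixed $j$ we have $\varepsilon G(u-j)\to e^{-j}$. Hence $\limsup_{\varepsilon\to0}\varepsilon W^{\mathrm{open}}(\varepsilon)\le\kappa/[2\Del(e^j-1)]$. Let $j\uparrow\Lb$.
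\end{proof}

\section{Proofs for Section~\ref{sec:truthful}}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Let $\ell$ and $M$ be independent, each with its law in state $-1$. We first show that
\begin{equation}\label{eq:goldie}
 \EE_-\bigl[(1-e^{\ell+M})^+\bigr]=\nu I.
\end{equation}
This is a case of the formula of \citet{Goldie1991}; we give a direct proof. Put
\[
 \psi(x):=\EE_-\min\{e^M,e^x\}=\int_{-\infty}^xe^y(1-R(y))\,dy.
\]
For $x\ge0$,
\[
 (1-e^{\ell+M})^+=\min\{e^{(\ell+M)^+},e^x\}-e^{\ell}\min\{e^M,e^{x-\ell}\}.
\]
The variable $(\ell+M)^+$ has the same law as $M$, and $e^\ell\,dF_-=dF_+$. So the left side of \eqref{eq:goldie} equals $\int[\psi(x)-\psi(x-\ell)]\,F_+(d\ell)$ for every $x\ge0$. By \eqref{eq:nu}, the integrand converges to $\nu\ell$ as $x\to\infty$, uniformly on $[-\Lb,\Lb]$. This proves \eqref{eq:goldie}.

The measure in the definition of $\Gamma(z)$ has density $(1-p(z))(1+e^{z+\ell})$ with respect to $F_-$. Also
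\[
 \bigl[p(z-M)-p(z+\ell)\bigr](1+e^{z+\ell})=p(z-M)(1-e^{\ell+M}).
\]
Therefore
\[
 \Gamma(z)=(1-p(z))\,\EE_-\bigl[p(z-M)(1-e^{\ell+M})^+\bigr].
\]
The integrand vanishes unless $0\le M\le\Lb$, and both bounds follow from \eqref{eq:goldie}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:truthful}(i)]
Suppose someone works with positive probability. Let $U$ be the supremum over $t$ of the essential supremum of $z_t$ on active histories. It is finite by Lemma~\ref{lem:local}. Fix an active history with log-odds $z\in(U-\Lb,U]$, outside the exceptional null sets. Such histories exist with $z$ arbitrarily close to $U$.

\emph{Step 1: the wage gap after a report.} We claim that, for almost every report $\ell$,
\begin{equation}\label{eq:slope}
 |v_+(\ell)-v_-(\ell)|\le\wbar\,R(U-z-\ell).
\end{equation}
Represent the signals of later workers as consecutive increments of the walk $S_n$. All other later randomness is independent of the state and the walk. By truthfulness, the public log-odds after $n$ further signals are $z+\ell+S_n$, and nobody works above $U$. Hence the continuation of the archive is a function of the independent randomness and of the walk stopped at $\tau:=\tau(U-z-\ell)$. Since $S_\tau\ge0$ on $\{\tau<\infty\}$, every event $E$ in the continuation satisfies
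\[
 \PP_-(E)\le\PP_-(\tau=\infty)+\EE_+[e^{-S_\tau};E,\tau<\infty]\le R(U-z-\ell)+\PP_+(E).
\]
The two laws of the continuation are thus within $R(U-z-\ell)$ in total variation, which proves \eqref{eq:slope}.

\emph{Step 2: integrating the slopes.} Let $V(r):=\sup_m[rv_+(m)+(1-r)v_-(m)]$. This function is convex and Lipschitz. Truthful reporting is optimal for almost every signal, so $v_+(\ell)-v_-(\ell)$ is a subgradient of $V$ at $p(z+\ell)$. By Assumption~\ref{ass:density} and \eqref{eq:slope}, we have $|V'|\le-\wbar\,\Phi_U'$ Lebesgue-almost everywhere on $[p(z-\Lb),p(z+\Lb)]$. This interval contains $p(U)$, where $\Phi_U$ vanishes. Integrating from that point gives
\[
 |V(r)-V(p(U))|\le\wbar\,\Phi_U(r)
\]
throughout the interval.

\emph{Step 3: the effort constraint.} A shirker can come arbitrarily close to $V(p(z))$. Taking expectations under the reviewer's belief $p(z)$,
\[
 \kappa\le\EE V(p(z+\ell))-V(p(z))
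 \le\wbar\,\EE\Phi_U(p(z+\ell))+\wbar\,\Phi_U(p(z)).
\]
The right side is continuous in $z$ and equals $\wbar\Gamma(U)$ at $z=U$. Lemma~\ref{lem:identity} now gives $G(U)\le\wbar\nu I/\kappa$. Exchanging the states gives the same bound at the infimum of the active log-odds. Since $G$ is convex, the bound holds at all points between the two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:truthful}(ii)]
Prescribe work and truthful reports while $|z_t|\le u$. Put
\[
 \rho:=\Lb/u\le\tfrac14,\qquad K:=\frac{\kappa G(u)}{\nu I},\qquad \bar R:=1-e^{-2\Lb}.
\]
By \eqref{eq:nu}, $R(\Lb)\le\bar R$. We construct wages in $[0,(1+12\rho)K]$ for a reviewer at $z\in[0,u]$. The case $z<0$ is the mirror image.

For a report $\ell\in[-\Lb,0)$, let $z':=z+\ell$ and $r:=p(z')$. Let $g_\pm$ be the probabilities of verdict $-1$ starting from $z'$, and let $\sigma:=g_--g_+$. It is positive by Lemma~\ref{lem:sep}(ii).

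\emph{Step 1: the verdict supplies almost the full slope.} We claim that
\begin{equation}\label{eq:sigmaR}
 \sigma\ge(1-2\rho)\,R(-\ell).
\end{equation}
We use the inequality $(1-e^{-a})/(1-e^{-b})\ge a/b$ for $0<a\le b$. If $z'\le u-2\Lb$, then $|z'|\le u-2\Lb$, and Lemma~\ref{lem:sep}(ii) gives
\[
 \sigma\ge\bar R\,\frac{1-e^{-(2u-2\Lb)}}{1-e^{-2u}}\ge(1-\rho)\bar R.
\]
Suppose instead that $z'>u-2\Lb$. A change of measure gives
\[
 \sigma=\EE_-[1-e^{z_\infty-z'};\,a_\infty=-1].
\]
The strong Markov property at the exit from $[-u,u]$, together with \eqref{eq:nu}, gives
\[
 R(-\ell)\le R(u-z')=\EE_-[R(u-z_\infty);\,a_\infty=-1]
 \le\EE_-[1-e^{z_\infty-u-\Lb};\,a_\infty=-1].
\]
On $\{a_\infty=-1\}$ we have $z_\infty\le-u$. The ratio $(1-e^{z_\infty-z'})/(1-e^{z_\infty-u-\Lb})$ decreases in $z_\infty$, so it is at least
\[
 \frac{1-e^{-u-z'}}{1-e^{-2u-\Lb}}\ge\frac{2u-2\Lb}{2u+\Lb}\ge1-2\rho.
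\]
This proves \eqref{eq:sigmaR}.

\emph{Step 2: wages and incentives.} Set
\[
 c:=\frac{\kappa}{\Gamma(z)},\qquad
 f:=c\bar R\left[1-p(z-\Lb)+\frac1{e^{u-\Lb}-1}\right].
\]
A report $\ell\ge0$ receives the fee $f$. A report $\ell<0$ receives $b+\beta\1\{a_\infty=-1\}$, where
\[
 \beta:=\frac{cR(-\ell)}{\sigma},\qquad
 b:=f+c\,\Phi_z(r)-c(1-r)R(-\ell)-\beta g_+.
\]
The expected wage from this report is affine in the reviewer's posterior. Its slope is $-cR(-\ell)$, and its value at $r$ is $f+c\Phi_z(r)$. Every report thus corresponds to a supporting line of the convex function $f+c\Phi_z$ at the reported posterior, so truthful reporting is optimal. A shirker obtains at most $f+c\Phi_z(p(z))=f$. A worker obtains $f+c\Gamma(z)=f+\kappa$. Hence working is optimal.

\emph{Step 3: the range of wages.} We have $0\le\Phi_z(r)\le(1-r)R(-\ell)$. Also $g_+\le e^{-(u-\Lb)}g_-$, so $g_+/\sigma\le1/(e^{u-\Lb}-1)$. These bounds give $0\le b\le f$. All wages therefore lie in $[0,f+\beta]$.

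By Lemma~\ref{lem:identity},
\begin{equation}\label{eq:c}
 c\le\frac{\kappa}{\nu I}(1+e^z)(1+e^{\Lb-z}).
\end{equation}
On $[0,u]$ the right side is largest at $z=u$. Therefore
\[
 c\le K\Bigl(1+\frac{e^{\Lb}-1}{e^u+1}\Bigr)\le K(1+\rho).
\]
It follows from \eqref{eq:sigmaR} that $\beta\le K(1+\rho)/(1-2\rho)$. The second term of $f$ is at most $K(1+\rho)\,2\rho/(1-\rho)$. By \eqref{eq:c}, the first term of $f$ is at most
\[
 \frac{\kappa}{\nu I}\,\bar R\,(1+e^z)e^{\Lb-z}
 \le\frac{\kappa}{\nu I}\,4\sinh\Lb
 \le2K\,\frac{\sinh\Lb}{\sinh u}\le2\rho K.
\]
Hence, for $\rho\le1/4$,
\[
 f+\beta\le K\left[(1+\rho)\Bigl(\frac1{1-2\rho}+\frac{2\rho}{1-\rho}\Bigr)+2\rho\right]
 \le K\left[(1+\rho)\Bigl(1+\frac{20\rho}{3}\Bigr)+2\rho\right]\le(1+12\rho)K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wald}]
Consider the test that stops when $|S_n|$ first exceeds $u$ and chooses the sign of $S_n$. Let $\err(u)$ be its error and $n(u)$ its expected sample size. Its terminal log-odds give
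\begin{equation}\label{eq:errbounds}
 \frac1{1+e^{u+\Lb}}\le\err(u)\le\frac1{1+e^u}.
\end{equation}
By symmetry and a change of measure, $\err(u)=\EE_+[e^{-S_{\tau(u)}};\text{the test exits above}]$. In state $+1$, exit below has probability at most $e^{-u}$. Convergence of the overshoot and Wald's identity therefore give
\begin{equation}\label{eq:sprt}
 e^u\err(u)\to\nu,\qquad I\,n(u)-u\to\mu\qquad(u\to\infty),
\end{equation}
where $\mu$ is the limiting mean overshoot.

Take a truthful open equilibrium with error at most $\varepsilon<1/2$, and let $u$ be the essential supremum of $|z_t|$ over active histories. Its archive is a garbling of the sample observed by the test with threshold $u$, and that test decides optimally given its sample. With Theorem~\ref{thm:truthful}(i), this yields
\begin{equation}\label{eq:nec}
 \err(u)\le\varepsilon,\qquad \wbar\ge\frac{\kappa G(u)}{\nu I}.
\end{equation}

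For (i), let $\varepsilon\to0$. Then \eqref{eq:errbounds} forces $u\to\infty$, and \eqref{eq:nec} gives $\varepsilon\wbar\ge\kappa e^u\err(u)/(\nu I)\to\kappa/I$. Conversely, fix $\delta>0$ and choose $e^u=(1+\delta)\nu/\varepsilon$. Then $\err(u)\le\varepsilon$ for small $\varepsilon$. Theorem~\ref{thm:truthful}(ii) implements this test with cap $(1+\delta+o(1))\kappa/(I\varepsilon)$. Letting $\delta\to0$ proves the formula for $W^{\mathrm{true}}$. Inverting this monotone relation gives \eqref{eq:intro-wald}.

For (ii), the decision maker minimizes her error plus $\lambda:=\kappa/\wbar$ times her expected sample size. The optimal rule continues while the posterior lies in an interval \citep{ABG1949}, which is symmetric here. Her minimal loss tends to zero with $\lambda$, so her threshold $u$ tends to infinity. For any fixed real $a$, she weakly prefers $u$ to $u+a$. By \eqref{eq:sprt},
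\[
 \err(u)\,\bigl(1-e^{-a}+o(1)\bigr)\le\frac{\lambda}{I}\,\bigl(a+o(1)\bigr).
\]
Let $\lambda\to0$, and then let $a\to0$ from each side. This gives $\err(u)\sim\lambda/I$, which matches \eqref{eq:intro-wald}.

For (iii), put $u_\varepsilon:=\log\frac{1-\varepsilon}{\varepsilon}$. By \eqref{eq:errbounds}, \eqref{eq:nec}, and Theorem~\ref{thm:truthful}(ii), whenever $4\Lb\le u_\varepsilon$,
\[
 \frac{\kappa\,G(u_\varepsilon-\Lb)}{\nu I}\le W^{\mathrm{true}}(\varepsilon)
 \le\Bigl(1+\frac{12\Lb}{u_\varepsilon}\Bigr)\frac{\kappa\,G(u_\varepsilon)}{\nu I}.
\]
As $\Lb\to0$ we have $\nu\to1$ by \eqref{eq:nu}. Finally, $G(u_\varepsilon)=1/[\varepsilon(1-\varepsilon)]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ali(2018)]{Ali2018}
S.~N. Ali. Herding with costly information. \emph{Journal of Economic Theory}, 175:713--729, 2018.

\bibitem[Arrow et~al.(1949)]{ABG1949}
K.~J. Arrow, D.~Blackwell, and M.~A. Girshick. Bayes and minimax solutions of sequential decision problems. \emph{Econometrica}, 17:213--244, 1949.

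\bibitem[Azrieli(2021)]{Azrieli2021}
Y.~Azrieli. Monitoring experts. \emph{Theoretical Economics}, 16:1313--1350, 2021.

\bibitem[Burguet and Vives(2000)]{BV2000}
R.~Burguet and X.~Vives. Social learning and costly information acquisition. \emph{Economic Theory}, 15:185--205, 2000.

\bibitem[Gershkov and Szentes(2009)]{GS2009}
A.~Gershkov and B.~Szentes. Optimal voting schemes with costly information acquisition. \emph{Journal of Economic Theory}, 144:36--68, 2009.

\bibitem[Goldie(1991)]{Goldie1991}
C.~M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Annals of Applied Probability}, 1:126--166, 1991.

\bibitem[Ichihashi et~al.(2026)]{ILZ2026}
S.~Ichihashi, F.~Li, and D.~Zou. Monitoring hierarchies in knowledge production. arXiv:2609.10499, 2026.

\bibitem[Li et~al.(2022)]{LHSW2022}
Y.~Li, J.~D. Hartline, L.~Shan, and Y.~Wu. Optimization of scoring rules. In \emph{Proceedings of the 23rd ACM Conference on Economics and Computation}, 2022.

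\bibitem[Lorden(1977)]{Lorden1977}
G.~Lorden. Nearly-optimal sequential tests for finitely many parameter values. \emph{Annals of Statistics}, 5:1--21, 1977.

\bibitem[Miller et~al.(2005)]{MRZ2005}
N.~Miller, P.~Resnick, and R.~Zeckhauser. Eliciting informative feedback: The peer-prediction method. \emph{Management Science}, 51:1359--1373, 2005.

\bibitem[Rahman(2012)]{Rahman2012}
D.~Rahman. But who will monitor the monitor? \emph{American Economic Review}, 102:2767--2797, 2012.

\bibitem[Savage(1971)]{Savage1971}
L.~J. Savage. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association}, 66:783--801, 1971.

\bibitem[Siegmund(1985)]{Siegmund1985}
D.~Siegmund. \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.

\bibitem[Smith and S{\o}rensen(2000)]{SS2000}
L.~Smith and P.~S{\o}rensen. Pathological outcomes of observational learning. \emph{Econometrica}, 68:371--398, 2000.

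\bibitem[Srinivasan et~al.(2023)]{SKC2023}
S.~Srinivasan, E.~Karger, and Y.~Chen. Self-resolving prediction markets for unverifiable outcomes. arXiv:2306.04305, 2023.

\bibitem[Strulovici(2020)]{Strulovici2020}
B.~Strulovici. Can society function without ethical agents? An informational perspective. arXiv:2003.05441, 2020.

\bibitem[Ye(2026a)]{Ye2026a}
S.~Ye. Washed out by the crowd? Accountability under sequential review. arXiv:2607.02278, version of July 2026.

\bibitem[Ye(2026b)]{Ye2026b}
S.~Ye. Incentivizing work to be reviewed. arXiv:2607.02278, version of December 2026.

\end{thebibliography}
\end{document}
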